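\documentclass[10pt]{article}

\usepackage{amsmath,latexsym,amssymb,amsthm}

\numberwithin{equation}{section} \allowdisplaybreaks

\newtheorem{theorem}{\bf\normalsize Theorem}[section]
\newtheorem{corollary}[theorem]{\bf\normalsize Corollary}
\newtheorem{lemma}[theorem]{\bf\normalsize Lemma}
\newtheorem{proposition}[theorem]{\bf\normalsize Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\pf}{\noindent{\bf Proof}\ \ }

\begin{document}

\title{Correlation Inequalities for Arbitrary Sets:\\ Gaussian Measures and Symmetric L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
 \maketitle

\begin{abstract}
We prove a form of the Gaussian correlation inequality for arbitrary Borel sets. For every $\varepsilon>0$ there is an integer $k$, independent of the dimension and of the number of sets, with the following property. The $k$-fold Minkowski averages of Borel sets $A_i$, dilated by $1+\varepsilon$, have translates whose intersection has Gaussian measure at least $\prod_i\gamma(A_i)^{1+\varepsilon}$, up to an arbitrarily small error. Royen's theorem is the limit $\varepsilon\to0$ for symmetric convex sets. We also prove $\gamma(\bigcap_i(A_i-A_i))\geq\prod_i\gamma(A_i)$ for any number of Borel sets. For two sets this inequality holds for every symmetric L\'evy process. For more sets it holds if the process on the left runs at half speed. In particular, every symmetric L\'evy process satisfies the correlation inequality for two symmetric convex sets after their intersection is dilated by $2$, and the constant $2$ is optimal.
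\end{abstract}

{\small\noindent\textbf{AMS(2020) Subject Classification: Primary 60E15; Secondary 60G15, 60G51, 52A40}}

\tableofcontents

\section{Introduction}

\subsection{\normalsize the main results}

Let $\gamma$ be the standard Gaussian measure on $\R^n$. The Gaussian correlation inequality states that
\begin{align}\label{gci}
\gamma(K\cap L)\geq\gamma(K)\gamma(L)
\end{align}
for symmetric convex sets $K$ and $L$. It was proved by Royen \cite{Roy}. Milman \cite{Mil} gave a second proof, and Nakamura and Tsuji \cite{NT} replaced symmetry by the vanishing of the Gaussian barycenters. Versions of Rogers--Shephard type are proved in \cite{MNT} and \cite{AG}, and Courtade \cite{Cou} found an entropic version. All these results, when applied to sets, give lower bounds for intersections of convex sets. The extension to Gaussian mixtures is in Eskenazis, Nayar and Tkocz \cite{ENT}.

Our starting point is the pair of consequences of (\ref{gci}) drawn in the last section of Guan's preprint \cite{Guan}. The first is the inequality $\lambda_1(K\cap L)\leq\lambda_1(K)+\lambda_1(L)$ for Dirichlet eigenvalues. This inequality also has an explanation in which convexity plays almost no part. Lieb \cite{Lieb} proved that
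\begin{align}\label{lieb}
\inf_{z}\lambda_1(A\cap(B+z))\leq\lambda_1(A)+\lambda_1(B)
\end{align}
for \emph{arbitrary} open sets, and symmetry and convexity serve only to locate the best translate at $z=0$; see \cite{Hua} for Schmuckenschl\"ager's argument. The second consequence is a correlation inequality for the paths of a subordinate Brownian motion. These lead to two questions. Does (\ref{gci}) itself come from an inequality for arbitrary sets? And what is true for L\'evy processes that are not Gaussian mixtures?

For $A\subseteq\R^n$ we write $cA=\{ca:a\in A\}$ and
\begin{align*}
A[k]=\Big\{\frac{a_1+\cdots+a_k}{k}:a_1,\dots,a_k\in A\Big\},\qquad \Delta A=\frac{A-A}{2}.
\end{align*}
Our main theorem says that, up to an arbitrarily small loss, convexity can be replaced by a bounded number of averages.

\begin{theorem}\label{A}
For every $\varepsilon\in(0,1)$ there is an integer $k=k(\varepsilon)$ such that, for all $n,m\geq1$ and all Borel sets $A_1,\dots,A_m\subseteq\R^n$,
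\begin{align}\label{A1}
\sup_{z_1,\dots,z_m\in\R^n}\gamma\Big(\bigcap_{i=1}^m\big((1+\varepsilon)A_i[k]+z_i\big)\Big)\geq\prod_{i=1}^m\gamma(A_i)^{1+\varepsilon}.
\end{align}
Consequently,
\begin{align}\label{A2}
\gamma\Big((1+\varepsilon)\bigcap_{i=1}^m\Delta(A_i[k])\Big)\geq\prod_{i=1}^m\gamma(A_i)^{1+\varepsilon}.
\end{align}
One can take $k=N(N+1)(8N^2)^N$ with $N=\lceil3/\varepsilon\rceil$.
\end{theorem}

A symmetric convex set satisfies $\Delta(K[k])=K$. So (\ref{A2}) gives (\ref{gci}) as $\varepsilon\to0$. The point of Theorem \ref{A} is that $k$ depends neither on $n$, nor on $m$, nor on the measures of the sets.

This is in the spirit of Talagrand's convexity problem \cite{Tal}, solved by Hua, Song and Tudose \cite{HST}; see also \cite{Maz}. There one finds a large convex set inside a bounded sum of copies of a set of large measure. Theorem \ref{A} cannot be obtained by finding convex subsets and applying (\ref{gci}) to them. Indeed, if $A=h(\mathbb Z+[0,1/(2k)])$ and $h\to0$, then $\gamma(A)\to1/(2k)$, while $A[k]$ contains no interval longer than $h$.

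With a larger dilation, neither the averages nor the loss in the exponent are needed.

\begin{theorem}\label{B}
For all $n,m\geq1$ and all Borel sets $A_1,\dots,A_m\subseteq\R^n$,
\begin{align}
\sup_{z_1,\dots,z_m\in\R^n}\gamma\Big(\bigcap_{i=1}^m(2A_i+z_i)\Big)&\geq\prod_{i=1}^m\gamma(A_i),\label{B1}\\
\gamma\Big(\bigcap_{i=1}^m(A_i-A_i)\Big)&\geq\prod_{i=1}^m\gamma(A_i).\label{B2}
\end{align}
Inequality (\ref{B1}) is false with $A_i$ in place of $2A_i$, already for $n=1$ and $m=2$.
\end{theorem}

So the literal Gaussian analogue of (\ref{lieb}) fails, although it holds for convex sets by \cite{NT}. Two classical arguments should be compared with these theorems. For $m=2$, the rotation argument of Schechtman, Schlumprecht and Zinn \cite{SSZ} gives (\ref{B1}) with the better factor $\sqrt2$, but iterating it gives a factor that grows with $m$. Borell's reverse hypercontractivity \cite{Bor} and an average over translates give, for $0<\rho<1$, the factor $1/\rho$ with the exponent $1/(1-\rho^2)$. In that bound the exponent is never $1$, and it blows up as the factor tends to $1$.

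The next theorem answers the second question. For a symmetric infinitely divisible law $\mu$, let $(\mu_t)$ be the convolution semigroup with $\mu_1=\mu$.

\begin{theorem}\label{C}
Let $\mu$ be a symmetric infinitely divisible law on $\R^n$. For all Borel sets $A,B,A_1,\dots,A_m$,
\begin{align}
\mu\big((A-A)\cap(B-B)\big)\sqrt{\mu(A+B)\,\mu(A-B)}&\geq\mu(A)\mu(B),\label{C1}\\
\mu_{1/2}\Big(\bigcap_{i=1}^m(A_i-A_i)\Big)&\geq\prod_{i=1}^m\mu(A_i).\label{C2}
\end{align}
In particular, for closed symmetric convex sets $K$ and $L$,
\begin{align}\label{C3}
\mu(2(K\cap L))\geq\mu(K)\mu(L).
\end{align}
The factor $2$ in (\ref{C3}) cannot be lowered in this class of laws, already for $n=2$.
\end{theorem}

For subgroups, (\ref{C1}) reads $\mu(A\cap B)\mu(A+B)\geq\mu(A)\mu(B)$, which is an inequality of Ginibre's type \cite{Gin}. Regev and Stephens-Davidowitz \cite{RS} proved that sublattices are positively correlated under a discrete Gaussian measure, and noted the resemblance to (\ref{gci}). We show that (\ref{C1}) holds for discrete Gaussians too, so that one inequality covers both sublattices and convex bodies.

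We leave two questions open. We do not know whether (\ref{A2}) holds with $\varepsilon=0$ and $k=1$. We also do not know whether $\mu_{1/2}$ can be replaced by $\mu$ in (\ref{C2}) when $m\geq3$. Section 6 shows that it can for subordinate Brownian motion.

\subsection{\normalsize outline of the proof of Theorem 1.1}

Let $\gamma_t$ be the centered Gaussian measure with covariance $tI$. For a compact set $A$ of positive Lebesgue measure, put
\begin{align*}
Q_t(A)=\max_{x\in\R^n}\gamma_t(A-x),\qquad d_A(t)=-\log Q_t(A).
\end{align*}
The function $d_A$ is nonnegative, and it is nondecreasing because $\gamma_{t+s}=\gamma_t*\gamma_s$. We regard $d_A(\sigma)$ as the cost of lying in $A$ at scales below $\sqrt\sigma$, and $d_A(1)-d_A(\sigma)$ as the cost at larger scales. The two parts are paid in different ways.

\emph{Large scales}\ \ We construct one random vector $Z$ that is close to all the sets $A_i[r]$, where $r$ is large. Its relative entropy with respect to $\gamma$ is at most $\sum_i(d_{A_i}(1)-d_{A_i}(\sigma))$. The error between $Z$ and $A_i[r]$ is not small in norm. It is, however, an average of two Gaussian vectors of small variance, plus a vector of mean square length at most $2d_{A_i}(1)/r$.

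\emph{Small scales}\ \ An error of this kind can be absorbed by a random translate of $\theta A_i[2]$, where $\theta$ is small. The cost is about $d_{A_i}(8\sigma/\theta^2)$. The translates are independent for different $i$, so these costs add.

\emph{Intermediate scales}\ \ The scales between $\sigma$ and $8\sigma/\theta^2$ have been paid for twice. By the pigeonhole principle we can choose $\sigma$ so that they carry a small fraction of the total cost.

\subsection{\normalsize structure of the paper, earlier ideas and notation}

Section 2 treats random translates, and Section 3 constructs $Z$. Theorems \ref{A} and \ref{B} are proved in Section 4, and Theorem \ref{C} in Section 5. Section 6 gives applications to Wiener space, L\'evy processes and lattices. No result of \cite{Guan} is used.

The coupling of F\"ollmer processes through a common noise in Section 3, and the matrix inequality on which it rests, are due to Courtade \cite{Cou}. They build on \cite{Leh} and \cite{EM}. We run many copies of each process, stop the common noise at a chosen scale, and analyse the error. Writing a martingale with bounded covariance as an average of two Gaussian vectors is a known device, also used in the work on Talagrand's problem. Averaging over translates is Lieb's idea. Lemma \ref{bayes} is the planting trick, as used for example in \cite{MNSZ}. The duplication in Section 5 goes back to \cite{Gin} and \cite{GHS}, and it is combined with the Cauchy--Schwarz inequality in \cite{RS}.

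Minkowski combinations of Borel sets are analytic, hence measurable for the completion of every Borel probability measure. By inner regularity it suffices to prove the inequalities above for compact sets of positive measure. We write $\|\cdot\|$ for the Hilbert--Schmidt norm, $\leq$ for the order of symmetric matrices, and $\Ent(\cdot\,|\,\cdot)$ for relative entropy. We use the Pr\'ekopa--Leindler inequality in the form
\begin{align}\label{PL}
\gamma_t\Big(\frac{C+C'}{2}\Big)\geq\sqrt{\gamma_t(C)\gamma_t(C')},\qquad C,C'\ \text{compact}.
\end{align}

\section{Random translates}

\subsection{\normalsize a planting estimate}

\begin{lemma}\label{bayes}
Let $F$ be an event of positive probability, $\mathcal G$ a $\sigma$-field, and $p=\PP(F\,|\,\mathcal G)$. Then $\E[\log p\,|\,F]\geq\log\PP(F)$.
\end{lemma}
\pf The left side equals $\E[p\log p]/\E p$. Apply Jensen's inequality to $p\log p$. \qed\medskip

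\begin{lemma}\label{plant}
Let $A\subseteq\R^n$ be compact with positive Lebesgue measure, and let $s>0$. There is $y\in\R^n$ such that
\begin{align}\label{pl1}
-\int\log\gamma_{2s}(A-y-w)\,d\gamma_s(w)\leq d_A(4s).
\end{align}
\end{lemma}
\pf Translate $A$ so that $\gamma_{4s}(A)=Q_{4s}(A)$. Let $X,Y$ be independent with law $\gamma_{4s}$. The vectors $T=(X+Y)/2$ and $(X-Y)/2$ are independent with law $\gamma_{2s}$, and their sum is $X$. Hence $\PP(X\in A\,|\,T)=\gamma_{2s}(A-T)$. Lemma \ref{bayes} gives
\begin{align*}
\E\big[\log\gamma_{2s}(A-X/2-Y/2)\,\big|\,X\in A\big]\geq-d_A(4s).
\end{align*}
Under this conditioning, $Y/2$ is still independent of $X$ and has law $\gamma_s$. So (\ref{pl1}) holds for some value $y$ of $X/2$. \qed\medskip

If $A$ is replaced by $A[2]$, the vector $w$ need not be Gaussian.

\begin{lemma}\label{absorb}
Let $A,s,y$ be as in Lemma \ref{plant}. Let $R=\frac12(G^++G^-)+e$, where $G^+$ and $G^-$ have law $\gamma_s$ and the joint law of $(G^+,G^-,e)$ is arbitrary. Then, for every $N>0$,
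\begin{align*}
-\E\log\gamma_{2s}(A[2]-y-R)\leq\Big(1+\frac1N\Big)d_A(4s)+\frac{(N+1)\,\E|e|^2}{4s}.
\end{align*}
\end{lemma}
\pf For a fixed vector $e$, the density of $\gamma_t$ with respect to its translate by $e$ has $L^{N+1}$ norm $\exp(N|e|^2/2t)$. By H\"older's inequality, every Borel set $C$ satisfies
\begin{align*}
\gamma_t(C)\leq\gamma_t(C-e)^{N/(N+1)}\exp(N|e|^2/2t).
\end{align*}
For $t=2s$ this says that
\begin{align*}
-\log\gamma_{2s}(C-e)\leq-\Big(1+\frac1N\Big)\log\gamma_{2s}(C)+\frac{(N+1)|e|^2}{4s}.
\end{align*}
Take $C=A[2]-y-\frac12(G^++G^-)$. By (\ref{PL}),
\begin{align*}
-\log\gamma_{2s}(C)\leq-\tfrac12\log\gamma_{2s}(A-y-G^+)-\tfrac12\log\gamma_{2s}(A-y-G^-).
\end{align*}
Now take expectations and use (\ref{pl1}). \qed\medskip

\subsection{\normalsize from translates to difference sets}

\begin{lemma}\label{diff}
For compact sets $M_1,\dots,M_m$ and any $z_1,\dots,z_m\in\R^n$,
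\begin{align*}
\gamma\Big(\bigcap_i\Delta M_i\Big)\geq\gamma\Big(\bigcap_i(M_i+z_i)\Big).
\end{align*}
\end{lemma}
\pf Put $C=\bigcap_i(M_i+z_i)$. Then $\Delta C\subseteq\bigcap_i\Delta M_i$, and $\gamma(\Delta C)\geq\gamma(C)$ by (\ref{PL}) with $C'=-C$. \qed\medskip

For discrete measures we use the following substitute.

\begin{lemma}\label{cover}
Let $W,W'$ be independent with a common discrete law $\nu$ on $\R^n$. Let $A_1,\dots,A_m$ be nonempty compact sets and $\kappa_1,\dots,\kappa_m$ probability measures on $\R^n$. Then
\begin{align*}
\PP\Big(W-W'\in\bigcap_i(A_i-A_i)\Big)\geq\exp\Big\{\sum_i\E\log\kappa_i(A_i-W)\Big\}.
\end{align*}
\end{lemma}
\pf Put $D=\bigcap_i(A_i-A_i)$, $q(w)=\nu(w-D)$ and $f(w)=\prod_i\kappa_i(A_i-w)$. Since $0\in D$, we have $q>0$ at every atom of $\nu$.

For $z=(z_i)$ let $C_z=\bigcap_i(A_i-z_i)$. If $w\in C_z$, then $C_z\subseteq w-D$, and so $q(w)\geq\nu(C_z)$. Thus $\int_{C_z}q^{-1}d\nu\leq1$. Integrating in $z$ against $\bigotimes_i\kappa_i$ gives $\int(f/q)\,d\nu\leq1$. By the Cauchy--Schwarz and Jensen inequalities,
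\begin{align*}
\PP(W-W'\in D)=\int q\,d\nu\geq\Big(\int\sqrt f\,d\nu\Big)^2\geq\exp\int\log f\,d\nu.
\end{align*}
\qed

\section{A coupling of Minkowski averages}

\subsection{\normalsize the F\"ollmer process up to a given scale}

Let $A$ be compact with $\gamma(A)=Q_1(A)>0$. For $0\leq t<1$ define
\begin{align*}
h(t,x)=\gamma_{1-t}(A-x),\qquad v=\nabla_x\log h,\qquad b=x+(1-t)v,\qquad\Gamma=\nabla_xb.
\end{align*}
Let $\rho_{t,x}$ be the normal law $\mathcal N(x,(1-t)I)$ conditioned on $A$. Differentiation shows that $b(t,x)$ is its barycenter and $(1-t)\Gamma(t,x)$ is its covariance. Hence $\Gamma$ is continuous and positive definite. For each $\tau<1$, on $[0,\tau]\times\R^n$ the matrix $\Gamma$ is bounded and $v$ is uniformly Lipschitz in $x$. Also $v(0,0)=0$, since $h(0,\cdot)$ is maximal at the origin.

\begin{lemma}\label{foll}
Let $\beta$ be a Brownian motion of some filtration, and let $X$ solve $dX_t=v(t,X_t)dt+d\beta_t$ with $X_0=0$. Write $\Gamma_t=\Gamma(t,X_t)$. Then $\int_0^1\Gamma_t\,d\beta_t\in A$ almost surely, and for $0<\sigma<1$,
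\begin{align}\label{scale}
\frac12\int_0^{1-\sigma}\frac{\E\|\Gamma_t-I\|^2}{1-t}\,dt\leq d_A(1)-d_A(\sigma).
\end{align}
In particular, $\int_0^1\E\|\Gamma_t-I\|^2dt\leq2d_A(1)$.
\end{lemma}
\pf Write $v_t=v(t,X_t)$ and $b_t=b(t,X_t)$. Since $h$ solves the backward heat equation, It\^o's formula gives
\begin{align*}
d\log h(t,X_t)=\langle v_t,d\beta_t\rangle+\tfrac12|v_t|^2dt,\qquad dv_t=\frac{\Gamma_t-I}{1-t}\,d\beta_t,\qquad db_t=\Gamma_t\,d\beta_t.
\end{align*}
The process $X$ is a Doob transform, namely Brownian motion conditioned to be in $A$ at time $1$. The bounded martingale $b_t$ is the conditional expectation of $X_1$ given $(X_u)_{u\leq t}$, and $b_0=0$. Therefore $\int_0^1\Gamma_t\,d\beta_t=X_1\in A$. These facts are standard; see \cite{Leh,EM}.

Now put
\begin{align*}
J_t=-\log h(t,X_t)-\frac{1-t}{2}|v_t|^2=\Ent\big(\rho_{t,X_t}\,\big|\,\mathcal N(b_t,(1-t)I)\big).
\end{align*}
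Since $\rho_{t,X_t}$ is carried by $A$, we have $J_t\geq-\log\gamma_{1-t}(A-b_t)\geq d_A(1-t)$. Moreover $J_0=d_A(1)$. By the formulas above,
\begin{align*}
dJ_t=-\langle\Gamma_tv_t,d\beta_t\rangle-\frac{\|\Gamma_t-I\|^2}{2(1-t)}\,dt.
\end{align*}
On $[0,1-\sigma]$ the stochastic integral is a martingale, because $\Gamma$ is bounded and $v$ has linear growth. Taking expectations gives (\ref{scale}). The last assertion follows from $d_A\geq0$. \qed\medskip

\subsection{\normalsize a matrix inequality}

The next lemma is a case of \cite[Lemma 13]{Cou}. We include a proof.

\begin{lemma}\label{mat}
To positive definite matrices $P_1,\dots,P_m$ one can assign continuously a symmetric matrix $H$, with $0<H\leq I$, such that
\begin{align*}
H^2\leq P_i^2\quad\text{for all }i,\qquad\|H-I\|^2\leq\sum_i\|P_i-I\|^2.
\end{align*}
\end{lemma}
\pf Let $\phi(Y)=\tr(Y(I+Y)^{-1})$. On nonnegative definite matrices this function is bounded and strictly concave, and its gradient is $(I+Y)^{-2}$. Maximize
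\begin{align*}
\Psi=\phi\Big(\sum_iY_i\Big)-\sum_i\tr(Y_iP_i^2)\qquad\text{over }Y_1,\dots,Y_m\geq0.
\end{align*}
Maximizers exist, and they stay bounded when the $P_i$ range over compact sets of positive definite matrices. Their sum $Y=\sum_iY_i$ is unique by strict concavity. So $Y$ depends continuously on $(P_i)$. Put $H=(I+Y)^{-1}$.

Varying $Y_i$ in nonnegative definite directions gives $H^2\leq P_i^2$. Scaling $Y_i$ gives $\tr(Y_iP_i^2)=\tr(Y_iH^2)$. Hence
\begin{align*}
\max\Psi=\tr(I-H)-\tr(YH^2)=\|H-I\|^2.
\end{align*}
On the other hand, $\phi(Y)=\sum_i\tr(Y_i(I+Y)^{-1})\leq\sum_i\phi(Y_i)$, and
\begin{align*}
\|P_i-I\|^2-\phi(Y_i)+\tr(Y_iP_i^2)=\|(I+Y_i)^{1/2}P_i-(I+Y_i)^{-1/2}\|^2\geq0.
\end{align*}
Thus $\max\Psi\leq\sum_i\|P_i-I\|^2$. \qed\medskip

\subsection{\normalsize the coupling}

\begin{proposition}\label{couple}
Let $A_1,\dots,A_m$ be compact sets with $\gamma(A_i)=Q_1(A_i)>0$, and write $d_i=d_{A_i}$. Let $0<\sigma<1$, and let $r\geq1$ be an integer. There is a random vector $Z$ whose law $\mathcal L(Z)$ satisfies
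\begin{align}\label{entZ}
\Ent(\mathcal L(Z)\,|\,\gamma)\leq\sum_i\big(d_i(1)-d_i(\sigma)\big),
\end{align}
and which has, for each $i$, a decomposition
\begin{align}\label{decomp}
Z=a_i+\tfrac12(G_i^++G_i^-)+e_i.
\end{align}
Here $a_i\in A_i[r]$ almost surely, $G_i^+$ and $G_i^-$ have law $\gamma_{\sigma+1/r}$, and $\E|e_i|^2\leq2d_i(1)/r$.
\end{proposition}
\pf Let $v_i,\Gamma_i$ be the functions of Section 3.1 for $A_i$, and put $\tau=1-\sigma$. For $t\leq\tau$ and $x=(x^{ij})_{i\leq m,\,j\leq r}\in(\R^n)^{mr}$, let
\begin{align*}
P_i=\frac1r\sum_{j=1}^r\Gamma_i(t,x^{ij}),\qquad C_i=P_i^{-1}H,\qquad S_i=(I-C_iC_i^T)^{1/2},
\end{align*}
where $H$ is assigned to $(P_i)$ by Lemma \ref{mat}. The square root exists because $C_iC_i^T=P_i^{-1}H^2P_i^{-1}\leq I$. For $t>\tau$ put $H=I$, $C_i=0$ and $S_i=I$. Consider the system
\begin{align*}
dX^{ij}_t=v_i(t,X_t^{ij})\,dt+C_i\,dB_t+S_i\,dB^{ij}_t,\qquad X_0^{ij}=0,
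\end{align*}
where $B$ and the $B^{ij}$ are independent Brownian motions in $\R^n$.

On $[0,\tau]$ the coefficients are continuous and have linear growth, so there is a weak solution \cite[Chapter IV, Section 2]{IW}. On $[\tau,1)$ the equations decouple and their drifts are Lipschitz on compact time intervals, so the solution extends. We may assume that the filtration carries one more independent Brownian motion $B'$.

Since $C_iC_i^T+S_i^2=I$, each process $\beta^{ij}=\int(C_i\,dB+S_i\,dB^{ij})$ is a Brownian motion. So Lemma \ref{foll} applies to each $X^{ij}$. Write $\Gamma^{ij}_t=\Gamma_i(t,X_t^{ij})$ and set
\begin{align*}
Z=\int_0^1H\,dB=\int_0^\tau H\,dB+B_1-B_\tau.
\end{align*}

\emph{Entropy.}\ Let $u_t=\int_0^t(1-s)^{-1}(H_s-I)\,dB_s$. Integration by parts gives $Z=B_1+\int_0^1u_t\,dt$. By Girsanov's theorem, adding an adapted drift $u$ to a Brownian motion produces relative entropy at most $\frac12\E\int_0^1|u_t|^2dt$; see \cite{Leh}. Hence
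\begin{align*}
\Ent(\mathcal L(Z)\,|\,\gamma)\leq\frac12\int_0^\tau\frac{\E\|H_t-I\|^2}{1-t}\,dt.
\end{align*}
By Lemma \ref{mat} and convexity,
\begin{align*}
\|H_t-I\|^2\leq\sum_i\frac1r\sum_j\|\Gamma_t^{ij}-I\|^2.
\end{align*}
Now (\ref{scale}) gives (\ref{entZ}).

\emph{Decomposition.}\ By Lemma \ref{foll}, the vector $a_i=\frac1r\sum_j\int_0^1\Gamma^{ij}d\beta^{ij}$ lies in $A_i[r]$. Since $P_iC_i=H$ on $[0,\tau]$ and $C_i=0$ afterwards,
\begin{align*}
a_i=\int_0^\tau H\,dB+\frac1r\sum_j\int_0^1\Gamma^{ij}S_i\,dB^{ij}.
\end{align*}
Thus (\ref{decomp}) holds with
\begin{align*}
G_i^\pm&=B_1-B_\tau-\frac1r\sum_j\int_0^1S_i\,dB^{ij}\pm\frac1{\sqrt r}\int_0^1C_i\,dB',\\
e_i&=-\frac1r\sum_j\int_0^1(\Gamma^{ij}-I)S_i\,dB^{ij}.
\end{align*}
Each $G_i^\pm$ is the terminal value of a continuous martingale that starts at $0$ and has the deterministic quadratic variation $(1_{\{t>\tau\}}+1/r)I\,dt$. So its law is $\gamma_{\sigma+1/r}$. Finally, the integrals in $e_i$ are orthogonal and $0\leq S_i\leq I$. By Lemma \ref{foll},
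\begin{align*}
\E|e_i|^2\leq\frac1{r^2}\sum_j\int_0^1\E\|\Gamma_t^{ij}-I\|^2dt\leq\frac{2d_i(1)}r.
\end{align*}
\qed

\section{Proofs of Theorems 1.1 and 1.2}

\subsection{\normalsize proof of Theorem 1.1}

We may assume that the $A_i$ are compact and have positive measure. Translating them does not change the left side of (\ref{A1}), so we may also assume that $\gamma(A_i)=Q_1(A_i)$. Write $d_i=d_{A_i}$ and $d=\sum_id_i$. Put
\begin{align*}
N=\lceil3/\varepsilon\rceil,\qquad\sigma_l=(8N^2)^{-l}\quad(0\leq l\leq N),\qquad r=N^2/\sigma_N,\qquad k=r+r/N.
\end{align*}
Since $d$ is nonnegative and nondecreasing, there is $l\in\{1,\dots,N\}$ such that
\begin{align}\label{pig}
d(\sigma_{l-1})-d(\sigma_l)\leq d(1)/N.
\end{align}
Apply Proposition \ref{couple} with $\sigma=\sigma_l$, and put $s=\sigma_l+1/r$. Then $\sigma_N\leq s\leq2\sigma_l$. In particular,
\begin{align*}
d_{A_i/N}(4s)=d_i(4N^2s)\leq d_i(\sigma_{l-1}),\qquad\frac{(N+1)\,\E|e_i|^2}{4s}\leq\frac{(N+1)\,d_i(1)}{2N^2}\leq\frac{d_i(1)}N.
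\end{align*}

Let $y_i$ be given by Lemma \ref{plant} for the set $A_i/N$. Define
\begin{align*}
M_i=A_i[r]+\frac1NA_i[2],\qquad f_i(x)=\gamma_{2s}(M_i-y_i-x).
\end{align*}
Since $a_i\in A_i[r]$, the set $M_i-y_i-Z$ contains $\frac1NA_i[2]-y_i-(Z-a_i)$. By (\ref{decomp}) and Lemma \ref{absorb},
\begin{align}\label{small}
-\E\log f_i(Z)\leq\Big(1+\frac1N\Big)d_i(\sigma_{l-1})+\frac{d_i(1)}N.
\end{align}
We now combine the Gibbs variational inequality with (\ref{entZ}), (\ref{small}) and (\ref{pig}):
\begin{align*}
-\log\int\prod_if_i\,d\gamma&\leq\Ent(\mathcal L(Z)\,|\,\gamma)-\sum_i\E\log f_i(Z)\\
&\leq d(1)-d(\sigma_l)+\Big(1+\frac1N\Big)d(\sigma_{l-1})+\frac{d(1)}N\\
&\leq\Big(1+\frac3N\Big)d(1).
\end{align*}
By Fubini's theorem, $\int\prod_if_i\,d\gamma$ is the mean of $\gamma(\bigcap_i(M_i-y_i-\zeta_i))$, where the $\zeta_i$ are independent with law $\gamma_{2s}$. So there are $z_i$ for which $C=\bigcap_i(M_i+z_i)$ satisfies
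\begin{align*}
\gamma(C)\geq e^{-(1+3/N)d(1)}\geq\prod_i\gamma(A_i)^{1+\varepsilon}.
\end{align*}

The number $r/(2N)$ is an integer. Repeating each of the last two summands of $M_i$ that many times shows that $M_i\subseteq(1+1/N)A_i[k]$. Let $c=(1+\varepsilon)/(1+1/N)\geq1$. Then
\begin{align*}
cC\subseteq\bigcap_i\big((1+\varepsilon)A_i[k]+cz_i\big),\qquad Q_1(cC)=Q_{1/c^2}(C)\geq\gamma(C).
\end{align*}
This proves (\ref{A1}). Inequality (\ref{A2}) follows from Lemma \ref{diff}. \qed

\subsection{\normalsize proof of Theorem 1.2}

Let the $A_i$ be compact with positive measure. Take $y_i$ from Lemma \ref{plant} with $s=1/4$, and let the $\zeta_i$ be independent with law $\gamma_{1/2}$. By Fubini's theorem and Jensen's inequality,
\begin{align*}
\E\,\gamma_{1/4}\Big(\bigcap_i(A_i-y_i-\zeta_i)\Big)=\int\prod_i\gamma_{1/2}(A_i-y_i-w)\,d\gamma_{1/4}(w)\geq\prod_iQ_1(A_i).
\end{align*}
Since $\gamma_{1/4}(C)=\gamma(2C)$, this proves (\ref{B1}). Lemma \ref{diff} gives (\ref{B2}), because $\Delta(2A)=A-A$.

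For the last assertion let $n=1$ and $B=[-1,1]$. Integration by parts gives
\begin{align*}
\int_Be^{i\alpha x}d\gamma(x)=\frac{2}{\sqrt{2\pi e}}\,\frac{\sin\alpha}{\alpha}+O(\alpha^{-2}),\qquad\alpha\to\infty.
\end{align*}
This real function changes sign. Fix a zero $\alpha>0$ of it. There is $c>0$ such that, for all $b\in\R$ and $u=\min(|b|,1)$,
\begin{align*}
\Big|\int_{B+b}e^{i\alpha x}d\gamma(x)\Big|\leq u,\qquad\gamma(B+b)\leq\gamma(B)-cu^2.
\end{align*}
Let $f(x)=(1+\delta\cos\alpha x)/2$. For small $\delta>0$,
\begin{align*}
\sup_{a,b}\int_{B+b}f(x-a)\,d\gamma(x)\leq\frac12\Big(\gamma(B)+\frac{\delta^2}{4c}\Big)<\frac12\gamma(B)\big(1+\delta e^{-\alpha^2/2}\big)=\gamma(B)\int f\,d\gamma.
\end{align*}
Now let $A=\bigcup_{j\in\mathbb Z}[jh,\,jh+hf(jh)]$. As $h\to0$, we have $\gamma((A+a)\cap J)-\int_Jf(x-a)\,d\gamma(x)\to0$, uniformly in $a$ and in intervals $J\subseteq\R$. For small $h$ it follows that
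\begin{align*}
\sup_{a,b}\gamma((A+a)\cap(B+b))<\gamma(A)\gamma(B).
\end{align*}
\qed

\section{Proof of Theorem 1.3}

\subsection{\normalsize reduction and duplication}

The characteristic exponent of a symmetric infinitely divisible law on $\R^n$ has the form
\begin{align*}
\tfrac12\langle u,\Sigma u\rangle+\int(1-\cos\langle u,x\rangle)\,\Pi(dx).
\end{align*}
It is a pointwise limit of finite sums
\begin{align}\label{fin}
\sum_{j=1}^pc_j(1-\cos\langle u,x_j\rangle),\qquad c_j>0.
\end{align}
The corresponding laws $\mu_t^{(l)}$ converge weakly to $\mu_t$ for each $t$.

It suffices to prove (\ref{C1}) and (\ref{C2}) for the laws $\mu^{(l)}$ and compact sets. Indeed, apply them to the closed $\delta$-neighbourhoods $A^\delta$ of given compact sets. We have $\liminf_l\mu^{(l)}(A^\delta)\geq\mu(A)$. Each set $F$ on the left sides is compact, so $\limsup_l\mu_t^{(l)}(F)\leq\mu_t(F)$. As $\delta\downarrow0$, these sets decrease to the ones formed from the original compact sets.

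From now on the exponent is (\ref{fin}). For $\omega\in\{0,1,2,\dots\}^p$, let $\nu_\omega$ be the law of a sum with independent uniform signs that has $\omega_j$ terms $\pm x_j$ for each $j$. Let $\pi_t$ be the law under which the $\omega_j$ are independent Poisson variables with means $tc_j$. Then $\mu_t=\int\nu_\omega\,d\pi_t(\omega)$.

\begin{lemma}\label{dup}
Let $(\omega',X)$ and $(\omega'',Y)$ be independent, each with law $\pi_t(d\omega)\nu_\omega(dx)$. Then $\omega=\omega'+\omega''$ has law $\pi_{2t}$. Given $\omega$, the vectors $X+Y$ and $X-Y$ are independent with law $\nu_\omega$.
\end{lemma}
\pf By Poisson thinning, we may first draw $\omega$ from $\pi_{2t}$. We then give each term a uniform sign $\epsilon$, and an independent uniform sign $\epsilon'$ that assigns it to $X$ if $\epsilon'=1$ and to $Y$ otherwise. The term enters $X+Y$ with sign $\epsilon$ and $X-Y$ with sign $\epsilon\epsilon'$. These two signs are independent and uniform. \qed\medskip

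\begin{lemma}\label{graph}
Let $\nu$ be a discrete probability measure on $\R^n$, and let $S\subseteq\R^n\times\R^n$. Put
\begin{align*}
S_1&=\{(\eta,\eta'):(\eta,\xi),(\eta',\xi)\in S\text{ for some }\xi\},\\
S_2&=\{(\xi,\xi'):(\eta,\xi),(\eta,\xi')\in S\text{ for some }\eta\}.
\end{align*}
Then $\nu^{\otimes2}(S)^2\leq\nu^{\otimes2}(S_1)\,\nu^{\otimes2}(S_2)$.
\end{lemma}
\pf Let $g_1(\eta)=\nu\{\xi:(\eta,\xi)\in S\}$ and $g_2(\xi)=\nu\{\eta:(\eta,\xi)\in S\}$. Both are positive almost everywhere on $S$. Let $q(\eta)=\nu\{\eta':(\eta,\eta')\in S_1\}$. If $(\eta,\xi)\in S$, then $q(\eta)\geq g_2(\xi)$. Hence
\begin{align*}
\nu^{\otimes2}(S_1)=\int q\,d\nu\geq\int_S\frac{q(\eta)}{g_1(\eta)}\,d\nu^{\otimes2}\geq\int_S\frac{g_2(\xi)}{g_1(\eta)}\,d\nu^{\otimes2}.
\end{align*}
In the same way, $\nu^{\otimes2}(S_2)\geq\int_S(g_1/g_2)\,d\nu^{\otimes2}$. Apply the Cauchy--Schwarz inequality. \qed

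\subsection{\normalsize the inequalities and the optimal factor}

\noindent{\bf Proof of (\ref{C1})}\ \ Let $D=(A-A)\cap(B-B)$ and
\begin{align*}
S=\Big\{(\eta,\xi):\frac{\eta+\xi}2\in A,\ \frac{\eta-\xi}2\in B\Big\}.
\end{align*}
Suppose that $(\eta,\xi)$ and $(\eta',\xi)$ lie in $S$. Then
\begin{align*}
\frac{\eta-\eta'}2\in D,\qquad\frac{\eta+\eta'}2=\frac{\eta+\xi}2+\frac{\eta'-\xi}2\in A+B.
\end{align*}
Suppose instead that $(\eta,\xi)$ and $(\eta,\xi')$ lie in $S$. Then
\begin{align*}
\frac{\xi-\xi'}2\in D,\qquad\frac{\xi+\xi'}2=\frac{\eta+\xi}2-\frac{\eta-\xi'}2\in A-B.
\end{align*}
Let $\omega$ have law $\pi_2$. By Lemma \ref{dup},
\begin{align*}
\E\,\nu_\omega^{\otimes2}(S)=\mu(A)\mu(B),\quad\E\,\nu_\omega^{\otimes2}(S_1)\leq\mu(A+B)\mu(D),\quad\E\,\nu_\omega^{\otimes2}(S_2)\leq\mu(A-B)\mu(D).
\end{align*}
Lemma \ref{graph} and the Cauchy--Schwarz inequality in $\omega$ give (\ref{C1}). Since $K-K=2K$ for a symmetric convex set, (\ref{C3}) follows. \qed\medskip

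\noindent{\bf Proof of (\ref{C2})}\ \ Assume that $\mu(A_i)>0$ for all $i$, and use the notation of Lemma \ref{dup} with $t=1$. That lemma gives
\begin{align*}
\PP(X\in A_i\,|\,\omega'+\omega'',\,X+Y)=\nu_{\omega'+\omega''}(2A_i-X-Y).
\end{align*}
Conditioning on $X\in A_i$ leaves $(\omega'',Y)$ independent of $(\omega',X)$ and does not change its law. By Lemma \ref{bayes}, there is a value $(\omega^i,w_i)$ of $(\omega',X)$ such that
\begin{align}\label{plP}
\E\log\nu_{\omega^i+\omega''}(2A_i-w_i-Y)\geq\log\mu(A_i).
\end{align}

Given $\omega''$, let $Y'$ be an independent copy of $Y$. Let $\kappa_i$ be the law of $(w_i+\xi)/2$, where $\xi$ has law $\nu_{\omega^i+\omega''}$. Apply Lemma \ref{cover} conditionally on $\omega''$, with $W=Y/2$:
\begin{align*}
\PP\Big(\frac{Y-Y'}2\in\bigcap_i(A_i-A_i)\,\Big|\,\omega''\Big)\geq\exp\Big\{\sum_i\E\big[\log\nu_{\omega^i+\omega''}(2A_i-w_i-Y)\,\big|\,\omega''\big]\Big\}.
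\end{align*}
By Jensen's inequality and (\ref{plP}), the expectation of the right side is at least $\prod_i\mu(A_i)$. By Lemma \ref{dup} with $t=1/2$, the vector $(Y-Y')/2$ has law $\mu_{1/2}$. \qed\medskip

\noindent{\bf Optimality in (\ref{C3})}\ \ Let $\mu$ be the law at time $t$ of two independent continuous-time simple random walks on $\mathbb Z$, each with jump rate $1$. Put
\begin{align*}
K=\{x\in\R^2:|2x_1+x_2|\leq1\},\qquad L=\{x\in\R^2:|2x_2-x_1|\leq1\}.
\end{align*}
Let $0<c<2$. An integer point of $c(K\cap L)$ lies in $K\cap L$, so it satisfies
\begin{align*}
5|x|^2=(2x_1+x_2)^2+(2x_2-x_1)^2\leq2.
\end{align*}
It is therefore the origin, and
\begin{align*}
\mu(c(K\cap L))=\mu(\{0\})=e^{-2t}\big(1+t^2/2+O(t^4)\big).
\end{align*}
The set $K$ contains $0$, $\pm(0,1)$ and $\pm(1,-1)$, and $L$ is its rotation by a right angle. Hence $\mu(K)=\mu(L)\geq e^{-2t}(1+t+t^2)$, which gives
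\begin{align*}
\mu(K)\mu(L)\geq e^{-2t}\big(1+t^2+O(t^3)\big).
\end{align*}
For small $t$ this exceeds $\mu(c(K\cap L))$. \qed

\section{Some applications}

\subsection{\normalsize Wiener space and L\'evy processes}

Let $E$ be a separable Banach space or the Skorokhod space $D([0,\infty);\R^d)$, with its Borel $\sigma$-field. A subordinate Brownian motion is a Brownian motion evaluated along an independent subordinator.

\begin{theorem}\label{path}
The following hold for Borel subsets of $E$, and the families $(A_i)$ may be countable.

\emph{(a)} If $\mu$ is a centered Gaussian measure on a separable Banach space, or the law of a subordinate Brownian motion, then (\ref{A2}) and (\ref{B2}) hold with $\mu$ in place of $\gamma$.

\emph{(b)} If $\mu$ is a symmetric infinitely divisible law on a separable Banach space, or the law of a symmetric L\'evy process $(X_s)$, then (\ref{C1}) and (\ref{C2}) hold. Here $\mu_{1/2}$ is the convolution square root of $\mu$. In the second case it is the law of $(X_{s/2})$.
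\end{theorem}
\pf By monotone convergence it suffices to treat finite families. There is an injective Borel linear map $\ell:E\to\R^{\mathbb N}$. It is given by a separating sequence of continuous functionals, or by the coordinates at rational times. The sets $\ell(A_i)$ are Borel, so they contain compact sets $K_i$ of almost the same measure.

Let $p_n$ be the projection onto the first $n$ coordinates. A Minkowski combination $F$ of the $K_i$ is compact, so $p_n^{-1}(p_nF)$ decreases to $F$. Moreover, $p_nF$ is the same combination of the sets $p_nK_i$, and $\ell^{-1}F$ lies in the same combination of the $A_i$. It therefore suffices to prove the inequalities for the images of $\mu$ under $p_n\ell$ and for compact sets. This gives (b).

A centered Gaussian measure $g$ on $\R^n$ is a linear image of $\gamma$. Taking preimages shows that (\ref{A2}) and (\ref{B2}) hold for $g$, which proves the Gaussian case of (a). Write either inequality as $g(\bigcap_iD_i)\geq\prod_ig(A_i)^b$, where $b\geq1$. The set $D_i$ does not change when $A_i$ is translated. So
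\begin{align}\label{conc}
g\Big(\bigcap_iD_i\Big)\geq\prod_i\Big(\sup_xg(A_i-x)\Big)^b.
\end{align}

A finite-dimensional law of a subordinate Brownian motion has the form $\E\,g_T$. Here $T=(T_j)$ consists of independent increments of the subordinator, and $g_T$ is centered Gaussian with covariance $\sum_jT_j\Sigma_j$ for some matrices $\Sigma_j\geq0$. Put $q_i(T)=\sup_xg_T(A_i-x)$. This function is Borel, since $g_T(A_i-x)$ is upper semicontinuous in $(T,x)$. It is nonincreasing in each $T_j$, since increasing $T_j$ is a convolution. By (\ref{conc}), Harris's inequality for product measures \cite{Har} and Jensen's inequality,
\begin{align*}
\E\,g_T\Big(\bigcap_iD_i\Big)\geq\E\prod_iq_i(T)^b\geq\prod_i\big(\E\,q_i(T)\big)^b\geq\prod_i\big(\E\,g_T(A_i)\big)^b.
\end{align*}
\qed\medskip

For symmetric convex sets we obtain an inequality of \v{S}id\'ak's type, with no restriction on the L\'evy measure.

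\begin{corollary}
Let $\mu$ be as in Theorem \ref{path}(b). For countably many symmetric convex Borel sets $K_i$,
\begin{align*}
\mu\Big(4\bigcap_iK_i\Big)\geq\prod_i\mu(K_i)^2.
\end{align*}
\end{corollary}
\pf Let $K=\bigcap_iK_i$. Since $\mu=\mu_{1/2}*\mu_{1/2}$, we have $\mu(4K)\geq\mu_{1/2}(2K)^2$. Apply (\ref{C2}). \qed

\subsection{\normalsize survival probabilities and lattice Gaussians}

The next corollary is a counterpart, at a fixed time, of the eigenvalue inequalities in the introduction. For a L\'evy process $X$ in $\R^d$ and a compact set $U$, put
\begin{align*}
p_U(x,t)=\PP(x+X_s\in U\text{ for all }s\leq t).
\end{align*}

\begin{corollary}
Let $X$ be a symmetric L\'evy process, let $U_1,\dots,U_m\subseteq\R^d$ be compact, and let $U=\bigcap_i(U_i-U_i)$. For all $t>0$ and $x_i\in U_i$,
\begin{align*}
p_U(0,t/2)\geq\prod_{i=1}^mp_{U_i}(x_i,t).
\end{align*}
If $m=2$, or if $X$ is a subordinate Brownian motion, then $t/2$ can be replaced by $t$.
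\end{corollary}
\pf Let $A_i$ be the Borel set of paths that stay in $U_i-x_i$ up to time $t$. A path in $A_i-A_i$ stays in $U_i-U_i$ up to time $t$. Apply Theorem \ref{path}. \qed\medskip

Finally, let $\Lambda\subseteq\R^n$ be a lattice, and put $\varrho(A)=\sum_{x\in A\cap\Lambda}e^{-|x|^2}$.

\begin{corollary}
For all sets $A,B\subseteq\R^n$,
\begin{align*}
\varrho(A)\varrho(B)\leq\varrho\big((A-A)\cap(B-B)\big)\sqrt{\varrho(A+B)\,\varrho(A-B)}.
\end{align*}
In particular, $\varrho(K)\varrho(L)\leq\varrho(2(K\cap L))\,\varrho(K+L)$ for symmetric convex sets $K$ and $L$.
\end{corollary}
\pf Let $X,Y$ be independent with law $\varrho/\varrho(\Lambda)$. The pair $(\eta,\xi)=(X+Y,X-Y)$ ranges over the pairs of lattice points that are congruent modulo $2\Lambda$. Its weight is proportional to $e^{-|\eta|^2/2}e^{-|\xi|^2/2}$. So $\eta$ and $\xi$ are independent and identically distributed given their common coset, as in \cite{RS}. This conditional independence is all that the proof of (\ref{C1}) in Section 5.2 uses. \qed\medskip

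When $A$ and $B$ are sublattices of $\Lambda$, this gives the positive correlation proved in \cite{RS}.

\end{document}
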